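# A SHARP THRESHOLD FOR THE CONSISTENCY OF JACKKNIFE ESTIMATORS OF THE VARIANCES OF RATIOS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* delete-d jackknife; jackknife histogram; ratio estimator; bootstrap; random subset sums.

## ABSTRACT

A ratio of sample means often has no finite variance. We determine when the delete-\(d\) jackknife, with \(d=[\lambda n]+1\), still estimates its asymptotic variance consistently. We assume finite second moments, a numerator not proportional to the denominator, and a denominator that takes both signs, has nonzero mean, and has a density integrable to some power above one. There is then a unique critical fraction \(\lambda_c\in(0,1)\). The estimator is consistent below \(\lambda_c\) and diverges exponentially above it. At \(\lambda_c\) it is accurate with limiting probability one half. We also find critical orders for the moments of the jackknife histogram, of its Monte Carlo approximation, and of the bootstrap distribution. If the denominator has positive mean and its left tail has no exponential moment, the exact bootstrap variance diverges exponentially, however large that mean is.

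## 1. INTRODUCTION

Let \(X_i=(Y_i,U_i)\) be i.i.d. copies of \(X=(Y,U)\in\mathbb R^L\times\mathbb R^L\), and let \(\mu=EY\). All our results assume that

\[
\begin{gathered}
E|X|^2<\infty,\qquad \mu\ne0,\\
Y\text{ has a density }p\text{ with }\textstyle\int p^{1+c_0}<\infty\text{ for some }c_0>0,\\
\text{there is no constant matrix }A\text{ with }U=AY\text{ a.s.}
\end{gathered}\tag{1.1}
\]

Put \(g(y,u)=y\cdot u/|y|^2\), and estimate \(\theta=g(EX)\) by \(\hat\theta=g(\bar X)\). For \(L=1\) this is the ratio \(\bar U/\bar Y\). In general it is the instrumental variable estimator with one regressor, \(L\) instruments and identity weight matrix. The last line of (1.1) only removes a case in which \(\hat\theta\) is bounded. By the delta method,

\[
n^{1/2}(\hat\theta-\theta)\to N(0,\sigma^2)\text{ in distribution},\qquad \sigma^2=\operatorname{Var}(\nabla g(EX)\cdot X).
\]

Yet if \(X\) is nonsingular normal, say, then \(E|\hat\theta|^q=\infty\) for every \(n\) and every \(q\ge L\) (compare Kinal, 1980).

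Deleting a fixed fraction of the sample gives the jackknife histogram of a mean its best rate (Wu, 1990). For such deletion sizes, the theory of Shao and Wu (1989) gives consistent variance estimation when \(n\operatorname{Var}\hat\theta\to\sigma^2\). Shao (1987) showed that sample quantiles do not need this condition: every moment of their histogram is bounded in probability, even if \(\operatorname{Var}\hat\theta\) does not exist. There the variance is lost through heavy tails, and a subsample quantile never reaches the extreme observations. We ask what happens when it is lost through a pole of the statistic.

The closest statistical results we know concern the bootstrap. Ghosh, Parr, Singh and Babu (1984) showed that its variance can diverge although its distribution converges. The sufficient condition of Shao and Tu (1995, Section 3.2) for functions of means requires the largest resampled value to be subexponential. Hahn and Liao (2021) showed that inference from bootstrap second moments errs on the conservative side. Hansen (2022, Chapter 10) recommends trimming for statistics such as ratios, and Hounyo and Hwang (2026) note that rare, nearly singular resamples can destroy bootstrap moments. These works do not locate the boundary between success and failure.

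We find that boundary by counting. Of about \(e^{nH}\) subsets, about \(e^{nG}\) have a denominator near zero, with \(G\) and \(H\) defined below. If \(L=1\) and \(G>0\), the smallest denominator is about \(e^{-nG}\), and its subset contributes \(e^{n(2G-H)}\) to the variance. Hence consistency can survive exponentially large resampled values, and it ends when \(2G=H\).

The method draws on number partitioning, in particular on Karmarkar, Karp, Lueker and Odlyzko (1986) and Lueker (1998). Borgs, Chayes, Mertens and Pittel (2003) studied uniform summands under a cardinality constraint. They found the counterpart of \(G\), its Gaussian fluctuation, and the corresponding lower bound on the smallest sum. Their existence theorem reaches only a smaller exponent, so we prove the one we need as Lemma 3.

Section 2 states the results and deduces the main one. The remaining proofs are in Section 3.

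## 2. THE MAIN RESULTS

Fix \(0<\lambda<1\), and let \(d=[\lambda n]+1\), \(r=n-d\), \(f=1-\lambda\) and \(a_n=(nr/d)^{1/2}\). We identify a subset of size \(r\) with its indicator vector \(w\), which is uniformly distributed under \(P_*\). Define

\[
S_w=\sum_iw_iY_i,\qquad T_w=\sum_iw_iU_i,\qquad \hat\theta_w=g(S_w,T_w),\qquad Z_w=a_n(\hat\theta_w-\hat\theta).
\]

Almost surely no \(S_w\) vanishes. The jackknife histogram is the \(P_*\)-law of \(Z_w\). Its variance and absolute moments are

\[
\hat\sigma^2_{J(d)}=\operatorname{Var}_*Z_w,\qquad M_n(q)=E_*|Z_w|^q .
\]

Let \(\xi\) be standard normal and \(\nu_q=E|\sigma\xi|^q\). With \(h(x)=-x\log x-(1-x)\log(1-x)\), put \(H=H(\lambda)=h(f)\) and

\[
\Phi(\alpha,\beta)=E\log(1+e^{\alpha+\beta\cdot Y})-\alpha f,\qquad
G=G(\lambda)=\max\Big\{0,\inf_{\alpha\in\mathbb R,\ \beta\in\mathbb R^L}\Phi(\alpha,\beta)\Big\}.
\]

**Theorem 1:** Assume (1.1) with \(L=1\), and suppose \(Y\) takes both signs with positive probability. Then \(2G(\lambda)=H(\lambda)\) has exactly one root \(\lambda_c\in(0,1)\), and the following hold.

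(i) If \(\lambda<\lambda_c\), then \(\hat\sigma^2_{J(d)}\to_p\sigma^2\).

(ii) If \(\lambda>\lambda_c\), then \(n^{-1}\log\hat\sigma^2_{J(d)}\to_p2G-H>0\).

(iii) If \(\lambda=\lambda_c\), then \(P(|\hat\sigma^2_{J(d)}-\sigma^2|\le\varepsilon)\to1/2\) for every \(\varepsilon>0\). Moreover \(n^{-1/2}\log\hat\sigma^2_{J(d)}\to2\tau\max(\xi,0)\) in distribution, with \(\tau>0\) given by (2.3).

If instead \(Y\) has only one sign, then \(\hat\sigma^2_{J(d)}\to_p\sigma^2\) for every \(\lambda\).

For example, let \(Y\) be \(N(\mu,1)\) with \(\mu>0\), and let \(\lambda=1/2\). Then \(G\) is the positive part of \(\inf_u\{E\log(2\cosh u\xi)-u\mu\}\). Half-sampling is therefore consistent exactly when \(\mu\) exceeds a constant, which is numerically about \(0.70\).

Theorem 1 rests on the next two results, which hold for every \(L\). The analog of taking both signs is

\[
P(\beta\cdot Y>0)>0\quad\text{for every }\beta\neq0.\tag{2.1}
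\]

**Theorem 2:** Assume (1.1). Then \(G\) is continuous on \(0<\lambda<1\), vanishes for small \(\lambda\), and satisfies \(G<H\). Under (2.1), \(G/H\to1\) as \(\lambda\to1\); otherwise \(G\equiv0\).

If \(G(\lambda)>0\), then \(G/H\) is strictly increasing on \([\lambda,1)\). In this case \(\Phi\) has a unique minimizer \((\alpha,\beta)\), with \(\beta\ne0\), and \(\pi(y)=(1+e^{-\alpha-\beta\cdot y})^{-1}\) satisfies

\[
E\pi(Y)=f,\qquad E\pi(Y)Y=0,\qquad Eh(\pi(Y))=G.\tag{2.2}
\]

When \(G>0\), we use this minimizer to define

\[
D_n=\sum_{i=1}^n\log(1+e^{\alpha+\beta\cdot Y_i})-n\alpha f,\qquad \tau^2=\operatorname{Var}\log(1+e^{\alpha+\beta\cdot Y}).\tag{2.3}
\]

Then \(0<\tau<\infty\), and \(n^{-1/2}(D_n-nG)\to\tau\xi\) in distribution.

**Theorem 3:** Assume (1.1) and let \(q>0\).

(i) If \(qG<LH\), then \(M_n(q)\to_p\nu_q\).

(ii) If \(G>0\) and \(q\ge L\), then
\[
M_n(q)=\nu_q+o_p(1)+\exp\{(q/L)D_n-nH+o_p(n^{1/2})\}.
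\]

(iii) In all cases \(E_*Z_w\to_p0\).

Thus the critical order for the histogram is \(LH/G\), which always exceeds the order \(L\) found for the sampling distribution in the normal model. In particular, \(\hat\sigma^2_{J(d)}\) is consistent for every \(\lambda\) when \(L\ge2\).

In practice only some subsets are evaluated. The next result shows how many can safely be used.

**Theorem 4:** Assume (1.1) and \(G>0\). Draw \(B\) subsets from \(P_*\), independently of each other and of the data, where \(B\to\infty\) and \(n^{-1}\log B\to b\in[0,H]\). Let \(M_{n,B}(q)\) be the average of \(|Z_w|^q\) over the draws, \(q>0\), and let
\[
\Lambda=(q/L)(b-H+G)-b.
\]
If \(\Lambda<0\), then \(M_{n,B}(q)\to_p\nu_q\). If \(\Lambda>0\), then \(n^{-1}\log M_{n,B}(q)\to_p\Lambda\). The average of \(Z_w\) over the draws tends to zero in probability.

For a ratio with \(\lambda>\lambda_c\), the Monte Carlo variance is therefore consistent if \(b<2(H-G)\) and diverges if \(2(H-G)<b\le H\). In the first case it is consistent although the complete estimator it approximates is not.

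For the bootstrap we keep the same notation, with \(w\) multinomial \((n;1/n,\dots,1/n)\), \(r=n\), \(f=1\) and \(a_n=n^{1/2}\). For \(\gamma>0\) put

\[
\psi_\gamma(z)=\log\sum_{k\ge0}\frac{e^{kz}}{(k!)^\gamma},\qquad
\Gamma(\gamma)=\inf_{\alpha,\beta}\{E\psi_\gamma(\alpha+\beta\cdot Y)-\alpha\}-\gamma .
\]

**Theorem 5:** Assume (1.1) and (2.1), and let \(P_*\) be the bootstrap. Then \(E_*Z_w\to_p0\), and \(\Gamma\) has a unique zero \(\gamma_0\), which lies in \((0,1]\).

(i) If \(0<q<L/\gamma_0\), or if \(q=L\), then \(M_n(q)\to_p\nu_q\).

(ii) If \(q>L/\gamma_0\), then \(n^{-1}\log M_n(q)\to_p(q/L)\Gamma(L/q)>0\).

(iii) \(\gamma_0=1\) if and only if \(Ee^{\beta\cdot Y}=\infty\) for every \(\beta\) with \(\beta\cdot\mu<0\).

To compare the two methods, let \(L=1\) and let \(Y-\mu\) have a \(t\) distribution with more than two degrees of freedom. The exact bootstrap variance then diverges exponentially for every \(\mu>0\). For half-sampling, (3.1) below with \(v=(\mu,-1)\) gives \(G=0\) once \(\mu\ge E|Y-\mu|\), so every moment of the jackknife histogram converges.

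We do not treat the boundary cases \(\Lambda=0\) in Theorem 4 and \(q=L/\gamma_0>L\) in Theorem 5.

**Proof of Theorem 1:** By Theorem 3(iii), \(\hat\sigma^2_{J(d)}=M_n(2)+o_p(1)\). If \(Y\) has one sign, then \(G\equiv0\) and Theorem 3(i) applies. Otherwise Theorem 2 shows that \(G/H\) crosses \(1/2\) exactly once, and Theorem 3(i) gives (i). For \(\lambda\ge\lambda_c\), Theorem 3(ii) gives

\[
\hat\sigma^2_{J(d)}=\sigma^2+o_p(1)+\exp\{n(2G-H)+2(D_n-nG)+o_p(n^{1/2})\}.
\]

Here \(\sigma^2=E(U-\theta Y)^2/\mu^2>0\). Parts (ii) and (iii) follow from the central limit theorem for \(D_n\). □

## 3. SOME TECHNICAL PROOFS

We write w.h.p. for "with probability tending to one", and \(C\) for constants not depending on \(n\). Let \(\tilde Y=(1,Y)\). Since \(Y\) has a density, \(v\cdot\tilde Y\neq0\) a.s. for each \(v\ne0\).

**Proof of Theorem 2:** For \(v=(\alpha,\beta)\),

\[
\Phi(v)=\chi(v)+E\log(1+e^{-|v\cdot\tilde Y|}),\qquad \chi(v)=E(v\cdot\tilde Y)^+-\alpha f.\tag{3.1}
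\]

The function \(\chi\) is continuous and positively homogeneous. The other term is positive and tends to zero along every ray. Hence \(G=0\) if \(\chi(v)\le0\) for some \(v\ne0\). This occurs with \(\alpha=0\) if (2.1) fails. It also occurs for small \(\lambda\), since

\[
\chi(\alpha,-\mu)=\alpha\lambda-|\mu|^2+E(\mu\cdot Y-\alpha)^+
\]

is negative when we take first \(\alpha\) large and then \(\lambda\) small.

If \(\chi>0\) on the unit sphere, then \(\Phi\) is positive, strictly convex and tends to infinity. So \(G>0\) and the minimizer is unique. The equation \(\nabla\Phi=0\) gives (2.2), which forces \(\beta\neq0\) because \(\mu\ne0\). Strict concavity of \(h\) gives \(G<H\).

The set \(\{\lambda:G>0\}\) is open, because positivity of \(\chi\) on the sphere is an open condition. As an infimum of affine functions of \(\lambda\), \(\inf\Phi\) is concave and upper semicontinuous. Concavity makes \(G\) continuous where it is positive, and upper semicontinuity makes it continuous where it vanishes.

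Since \(h(x)+xz\le\log(1+e^z)\), every function \(0\le\pi'\le1\) satisfies

\[
G(\lambda')\ge Eh(\pi'(Y))\quad\text{if }E\pi'(Y)=1-\lambda'\text{ and }E\pi'(Y)Y=0.\tag{3.2}
\]

Let \(G(\lambda)>0\), \(\lambda'>\lambda\) and \(c=(1-\lambda')/f<1\). The function \(ch(x)-h(cx)\) has second derivative \(c/[x(1-cx)]-c/[x(1-x)]\le0\). Jensen's inequality and (3.2) with \(\pi'=c\pi\) yield

\[
H(\lambda')-G(\lambda')\le h(cf)-Eh(c\pi(Y))\le c\,[H(\lambda)-G(\lambda)].
\]

As \(H(\lambda')>cH(\lambda)\), the ratio \(G/H\) is strictly larger at \(\lambda'\).

Finally, under (2.1),

\[
\{Eu(Y)Y:\ u\ge0\text{ bounded},\ Eu(Y)=1\}\text{ contains a neighborhood of }0.\tag{3.3}
\]

Otherwise this convex set would lie in a half-space \(\{z:\beta\cdot z\le0\}\), and taking \(u\) proportional to \(I(\beta\cdot y>0)\) would give a contradiction. Choose \(u\) in (3.3) with \(Eu(Y)Y=0\), and apply (3.2) to \(fu\) for small \(f\). Bounding the Kullback–Leibler divergence by the chi-square divergence gives

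\[
H-G\le h(f)-Eh(fu(Y))\le f\operatorname{Var}u(Y)/(1-f).
\]

Since \(H/f\to\infty\) as \(f\to0\), we get \(G/H\to1\). □

The next three lemmas cover both the jackknife and the bootstrap. Let \(\Omega_n\) be the event that \(|X_i|\le n^{1/2}\) and \(p(Y_i)\le n^{2/c_0}\) for all \(i\le n\). By (1.1), \(P(\Omega_n)\to1\). Since \(|\hat\theta_w|\le|T_w|/|S_w|\), it follows that w.h.p.

\[
|Z_w|\le n^3\max(1,|S_w|^{-1})\quad\text{for all }w.\tag{3.4}
\]

Put \(R_n(q)=E_*[|Z_w|^q;\,|S_w|\le1]\). The first lemma shows that \(M_n(q)=\nu_q+o_p(1)+R_n(q)\).

**Lemma 1:** For all \(q>0\) and \(C>0\),

\[
E_*[|Z_w|^q;\,|S_w|>1]\to_p\nu_q,\qquad E_*[Z_w;\,|S_w|>1]\to_p0,\qquad n^CP_*(|S_w|\le3)\to_p0.
\]

**Proof:** Let \(\bar X_w=(\bar Y_w,\bar U_w)=(S_w,T_w)/r\). A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4). So Rosenthal's inequality gives, for \(k\ge2\) and in both schemes,

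\[
E_*|r(\bar X_w-\bar X)|^k\le C\Big(\sum_i|X_i-\bar X|^2\Big)^{k/2}+C\sum_i|X_i-\bar X|^k=O_p(n^{k/2}),
\]

because the second term is at most the first. Thus every conditional moment of \(a_n(\bar X_w-\bar X)\) is \(O_p(1)\). With \(\delta=|\mu|/2\), Markov's inequality gives \(n^CP_*(|\bar Y_w|\le\delta)\to_p0\) for every \(C\). This proves the third claim. By (3.4), it also shows that the range \(1<|S_w|\le r\delta\) contributes \(o_p(1)\) to each moment.

Let \(e_w=\bar U_w-\hat\theta\bar Y_w\) and \(e=\bar U-\hat\theta\bar Y\). As \(\bar Y\cdot e=0\),

\[
\hat\theta_w-\hat\theta=\frac{\bar Y_w\cdot(e_w-e)+(\bar Y_w-\bar Y)\cdot e}{|\bar Y_w|^2}.
\]

Hence every conditional moment of \(Z_wI(|\bar Y_w|>\delta)\) is \(O_p(1)\). Its conditional law tends to \(N(0,\sigma^2)\) in probability, by the delta method and the conditional central limit theorem for resampled means with finite variance (Wu, 1990; Bickel and Freedman, 1981). Convergence of its moments follows by truncation, as in the proof of Theorem 1 of Shao (1987). □

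The upper bound for \(R_n(q)\) uses fractional moments, a standard device for the random energy model of Derrida (1981).

**Lemma 2:** Let \(P_*\) be any distribution, chosen independently of the data, on nonnegative integer vectors with sum \(r\le n\). Suppose its nonzero masses \(P_w\) are at least \(n^{-n}\). Let \(\gamma=\min(1,L/q)\). Then for some \(C\), w.h.p.,

\[
R_n(q)\le n^CW_n^{1/\gamma},\qquad W_n=\sum_wP_w^\gamma I(|S_w|\le3).
\]

**Proof:** We may regard \(P_*\) as fixed. By (3.4) it suffices to bound
\[
A_n=\sum_wP_w|S_w|^{-L/\gamma}I(|S_w|\le1).
\]

Divide \(\{y:|y|\le n^{1/2},\ p(y)\le n^{2/c_0}\}\) into \(O(n^{2L})\) cells, using a grid of cubes of diameter \(1/n\). W.h.p. each \(Y_i\) lies in a cell of probability at least \(n^{-2L-2}\). Condition on such an assignment of cells. The \(Y_i\) remain independent, and their densities are at most \(n^C\).

Let \(\tilde S_w\) be \(S_w\) with each \(Y_i\) replaced by the center of its cube, so that \(|\tilde S_w-S_w|\le1\). Put \(a=L-1/n\); then \(\int_{|x|\le1}|x|^{-a}dx=O(n)\). Integrating over one \(Y_i\) with \(w_i\ge1\), and enlarging \(C\), gives

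\[
E[|S_w|^{-a}I(|S_w|\le1)\mid\text{cells}]\le n^CI(|\tilde S_w|\le2).\tag{3.5}
\]

Let \(\gamma'=\gamma a/L<1\). Since \(P_w^{\gamma'}\le nP_w^\gamma\),

\[
A_n^{\gamma'}\le n\sum_wP_w^\gamma|S_w|^{-a}I(|S_w|\le1).
\]

Now \(|\tilde S_w|\le2\) implies \(|S_w|\le3\). So (3.5) and the conditional Markov inequality give \(A_n^{\gamma'}\le n^{C+2}W_n\) w.h.p. There are at most \(4^n\) vectors \(w\), and \(0<1/\gamma'-1/\gamma=O(1/n)\). Therefore \(W_n^{1/\gamma'}\le CW_n^{1/\gamma}\). □

For the lower bound we must produce very small denominators. By a *kernel* we mean a measurable family of laws \(\kappa(\cdot\,|y)\) on a finite set \(\{0,\dots,K\}\). We write \(k\) for a variable whose law given \(X\) is \(\kappa(\cdot\,|Y)\). The kernel is *admissible* if no \(\kappa(\cdot\,|y)\) is a point mass and

\[
Ek=f,\qquad E\,kY=0.
\]

In that case \(0<f<K\). Fix \(\eta>0\), and let \(m=[\eta n^{1/2}]\) and \(n'=n-3m\). For \(w\in\{0,\dots,K\}^{n'}\), define \(S_w\) and \(T_w\) from the first \(n'\) observations, and put

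\[
t_w=\sum_{i\le n'}w_i,\qquad Q(w)=\prod_{i\le n'}\kappa(w_i|Y_i).
\]

**Lemma 3:** For each admissible kernel there is a constant \(C_1\), not depending on \(\eta\), with the following property. Call \(w\) *central* if \(|(t_w-r,S_w)|\le C_1m\). Let \(0<\varepsilon=\varepsilon_n\to0\) be nonrandom. Let \(\mathcal T_n\) be a set of vectors, determined by \(X_1,\dots,X_{n'}\), with \(Q(\mathcal T_n)\to_p1\). Let \(\mathcal E_n\) be the event that \(Q(w)\le\varepsilon^L\) for all central \(w\in\mathcal T_n\).

Then on \(\mathcal E_n\), apart from an event of probability \(o(1)\), there is a set of central \(w\in\mathcal T_n\) of \(Q\)-measure at least \(\varepsilon^L/n\), each of which has an extension \(\bar w\in\{0,\dots,K\}^n\) with

\[
\sum_i\bar w_i=r,\qquad |S_{\bar w}|\le1,\qquad |Z_{\bar w}|\ge1/\varepsilon .
\]

**Proof:** Split the last \(3m\) observations into a *reserve* of size \(m\) and \(m\) *pairs*. The reserve will move many of the sums \(S_w\) into one fixed ball. Each pair then gives an independent chance to cancel some of them, much as fresh summands are used by Chen, Jin, Randolph and Servedio (2021).

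The convolution \(p*p\) dominates \((p\wedge1)*(p\wedge1)\), which is continuous and not identically zero. Hence \(p*p\) is bounded away from zero on some ball \(\mathcal B\). Write its center as \(v\) and its radius as \((L+3)\rho\). Choose a set \(\Delta\) of diameter at most \(\rho\) such that \(P(Y\in\Delta)>0\) and \(p\) is bounded on \(\Delta\).

*Step 1: the reserve.* Consider the convex set of sums \(\sum x_i\tilde Y_i\), where \(0\le x_i\le K\) and \(i\) runs over reserve indices with \(Y_i\in\Delta\). Its support function, divided by \(m\), converges in probability, uniformly in unit vectors \(u\), to

\[
K\,E[(u\cdot\tilde Y)^+;\,Y\in\Delta]\ \ge\ u\cdot v_0+3c_1 .
\]

Here

\[
v_0=fE[\tilde Y;\,Y\in\Delta],\qquad 3c_1=\min(f,K-f)\min_{|u|=1}E[|u\cdot\tilde Y|;\,Y\in\Delta]>0.
\]

So w.h.p. the set contains the ball of radius \(2c_1m\) about \(mv_0\).

Let \((t,z)\) be in this ball, with \(t\) an integer. We round as in Beck and Fiala (1981). A vertex of the polytope of representations of \((t,z)\) has at most \(L+1\) noninteger coordinates. Round these up or down so that the total remains \(t\). The changes sum to zero and \(\Delta\) has diameter at most \(\rho\). We thus obtain integer weights with total \(t\) whose \(Y\)-sum is within \((L+1)\rho\) of \(z\). The other reserve indices get weight zero.

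Let \(\langle x\rangle\) be the center of the cube containing \(x\) in a fixed grid of cubes of diameter \(\rho\). Apply the construction to the target
\[
(r-2-t_w,\ -v-\langle S_w\rangle),
\]
choosing the weights by a fixed rule that uses only the target and the reserve. Let \(b_w\) be the resulting \(Y\)-sum, with \(b_w=0\) if the construction is unavailable. Put \(z_w=-S_w-b_w\).

Set \(C_1=|v_0|+c_1\) and \(C_2=24K\,E|U|>0\), and define

\[
\mathcal A=\{w\in\mathcal T_n:\ |(r-t_w,-S_w)-mv_0|\le c_1m,\ \ |T_w|\ge C_2m\}.
\]

All members of \(\mathcal A\) are central. W.h.p. the construction is available for all of them, and then

\[
|z_w-v|\le(L+2)\rho\quad\text{for all }w\in\mathcal A.\tag{3.6}
\]

*Step 2: \(Q(\mathcal A)\) is bounded away from zero in probability.* By admissibility, the \(Q\)-mean of \((t_w-r,S_w)\) is \(O_p(n^{1/2})\). Since \(\max_{i\le n}|X_i|=o(n^{1/2})\) a.s., Lindeberg's theorem applies under \(Q\). The centered vector \(n^{-1/2}(t_w,S_w,T_w)\) is asymptotically normal with covariance

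\[
E[\operatorname{Var}(k|Y)\,(1,Y,U)(1,Y,U)^{\mathsf T}].
\]

Suppose some coordinate \(U^{(j)}\) is not a.s. an affine function of \(Y\). Then the block for \((1,Y,U^{(j)})\) is positive definite, and convergence for this block is uniform over convex sets. In the centered and scaled coordinates, the first inequality defining \(\mathcal A\) describes a ball. Its center is \(O_p(1)\) and its radius tends to \(c_1\eta\). The second inequality holds whenever the last coordinate lies in \([C_2\eta,\infty)\) or in \((-\infty,-C_2\eta]\), the choice following the sign of the \(Q\)-mean of \(T_w^{(j)}\). Since \(Q(\mathcal T_n)\to_p1\), the claim follows.

Otherwise \(U=AY+u_0\) a.s., with \(u_0\ne0\) by (1.1). Then \(T_w=AS_w+t_wu_0\) has order \(n\) for central \(w\). The second inequality is automatic, and the same argument applies to the block for \((1,Y)\).

*Step 3: collisions.* Say that \(w\neq w'\) *collide* if \(|z_w-z_{w'}|\le6\varepsilon\). Let \(\Xi_n\) be the \(Q\times Q\)-measure of the colliding pairs. We claim that

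\[
\Xi_n=O_p(\varepsilon^L).\tag{3.7}
\]

Given the data, draw \(w\) and \(w'\) independently from \(Q\). The triples \((Y_i,w_i,w_i')\), \(i\le n'\), are i.i.d., and their density is at most \(p(y)\).

Fix the reserve, all triples but the \(i\)th, and values \(w_i\ne w_i'\). As \(Y_i=y\) ranges over a ball of radius \(s\), the pair \((\langle S_w\rangle,\langle S_{w'}\rangle)\) takes at most \(C(1+s)^{2L}\) values. For each value, \(z_w-z_{w'}\) equals \((w_i'-w_i)y\) plus a constant. So the values of \(y\) in the ball that cause a collision have Lebesgue measure at most

\[
C(1+s)^{2L}\varepsilon^L.\tag{3.8}
\]

Call \(i\) *separating* if \(w_i\ne w_i'\) and \(Y_i\in\Delta\). This has a fixed probability \(c_2>0\). As \(p\) is bounded on \(\Delta\), (3.8) gives

\[
P(\text{collision, and }i\text{ is the first separating index})\le C(1-c_2)^{i-1}\varepsilon^L .
\]

These bounds sum to \(O(\varepsilon^L)\). If no index is separating, a collision still requires \(w_i\ne w_i'\) for some \(i\). Using (3.8) with \(s=n^{1/2}\), we get

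\[
P(\text{collision, no separating index, }\Omega_n)\le Cn(1-c_2)^{n'-1}n^{2/c_0}n^L\varepsilon^L=o(\varepsilon^L).
\]

Thus \(E[\Xi_n;\Omega_n]=O(\varepsilon^L)\), which proves (3.7).

*Step 4: the pairs.* For \(w\in\mathcal A\), let \(\mathcal B_w\) be the ball of radius \(\varepsilon\) about \(z_w+2\varepsilon T_w/|T_w|\). By (3.6), w.h.p. all these balls lie in \(\mathcal B\). Two of them can meet only if their indices collide. Put

\[
N(x)=\sum_{w\in\mathcal A}Q(w)I(x\in\mathcal B_w).
\]

Let \(\omega\) be the volume of the unit ball. On \(\mathcal E_n\),

\[
\int N=\omega\varepsilon^LQ(\mathcal A),\qquad \int N^2\le\omega\varepsilon^L(\varepsilon^L+\Xi_n).
\]

By the Paley–Zygmund inequality, the part of \(\mathcal B\) where \(N\) is at least half its average over \(\mathcal B\) has volume at least

\[
\frac{\omega\,Q(\mathcal A)^2}{4(1+\Xi_n/\varepsilon^L)}.
\]

By Steps 2 and 3, this is bounded away from zero in probability. Also, half the average exceeds \(\varepsilon^L/n\) w.h.p.

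The \(Y\)-sums of the \(m\) pairs are i.i.d. with density \(p*p\), and they are independent of the function \(N\) and of \(\mathcal E_n\). Since \(m\to\infty\), one of them, say \(V\), satisfies \(N(V)\ge\varepsilon^L/n\), except on a part of \(\mathcal E_n\) of probability \(o(1)\).

Extend each \(w\in\mathcal A\) with \(V\in\mathcal B_w\) by its reserve weights, by weight one on both members of this pair, and by zero on the other pairs. The total weight is \(r\), and \(S_{\bar w}=V-z_w\). Hence

\[
|S_{\bar w}|\le3\varepsilon,\qquad S_{\bar w}\cdot T_w\ge\varepsilon|T_w|.
\]

W.h.p., for all these \(w\),
\[
|T_{\bar w}-T_w|\le K\sum_{i>n'}|U_i|\le4Km\,E|U|\le|T_w|/6.
\]
Therefore \(S_{\bar w}\cdot T_{\bar w}\ge\varepsilon|T_w|/2\), and \(\hat\theta_{\bar w}\ge C_2m/(18\varepsilon)\). As \(\hat\theta=O_p(1)\), the lemma follows. □

**Proof of Theorem 3:** For any \((\alpha,\beta)\), expanding the product shows that the number of subsets of size \(r\) with \(|S_w|\le3\) is at most

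\[
e^{3|\beta|-\alpha r}\prod_{i=1}^n(1+e^{\alpha+\beta\cdot Y_i}).\tag{3.9}
\]

Each subset has probability \(\exp\{-nH+O(\log n)\}\).

Let \(\gamma=\min(1,L/q)\). In case (i) we have \(G<\gamma H\), so we can choose \((\alpha,\beta)\) with \(\Phi(\alpha,\beta)<\gamma H\). By (3.9) and the law of large numbers, \(W_n\) is exponentially small w.h.p. Lemma 2 gives \(R_n(q)\to_p0\), and Lemma 1 gives (i). Since \(G<H\), this argument always applies to \(q=1\), which with Lemma 1 proves (iii).

In case (ii), use the minimizer in (3.9). Lemma 2 gives, w.h.p.,

\[
\log R_n(q)\le(q/L)D_n-nH+C\log n.\tag{3.10}
\]

For the reverse inequality take \(K=1\) and \(\kappa(1|y)=\pi(y)\), which is admissible by (2.2). Let \(\mathcal T_n\) contain all vectors. We have

\[
\log Q(w)=\alpha t_w+\beta\cdot S_w-\sum_{i\le n'}\log(1+e^{\alpha+\beta\cdot Y_i}).
\]

So there is a \(C_3\), not depending on \(\eta\), such that w.h.p.

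\[
|\log Q(w)+D_n|\le C_3\eta n^{1/2}\quad\text{for all central }w.\tag{3.11}
\]

Apply Lemma 3 to each of the finitely many sequences given by \(L\log\varepsilon=-nG+j\eta n^{1/2}\), where \(j\) is an integer and \(|j|\le J\). Recall that \(D_n-nG=O_p(n^{1/2})\). With limiting probability arbitrarily near one for large \(J\), one of these sequences satisfies

\[
C_3\eta n^{1/2}\le L\log\varepsilon+D_n\le(C_3+1)\eta n^{1/2}.
\]

For that sequence, (3.11) implies \(\mathcal E_n\). A single subset supplied by Lemma 3 then gives

\[
\log R_n(q)\ge(q/L)\{D_n-(C_3+1)\eta n^{1/2}\}-nH-C\log n .
\]

This inequality does not involve \(J\), so it holds w.h.p. As \(\eta\) is arbitrary, it combines with (3.10) and Lemma 1 to prove (ii). □

**Proof of Theorem 4:** By Lemma 1 and the conditional Chebyshev inequality, the draws with \(|S_w|>1\) contribute \(\nu_q+o_p(1)\) to \(M_{n,B}(q)\), and \(o_p(1)\) to the average of \(Z_w\). The other draws contribute \(o_p(1)\) to the latter average, since \(R_n(1)\to_p0\).

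Let \(R_{n,B}(q)\) be the contribution to \(M_{n,B}(q)\) from the draws with \(|S_w|\le1\). Apply Lemma 2 to the empirical distribution of the draws. Its \(W_n\) is at most \(B^{-\gamma}\) times the number of draws with \(|S_w|\le3\). By (3.9) and Markov's inequality,

\[
n^{-1}\log R_{n,B}(q)\le\gamma^{-1}\{(1-\gamma)b-H+G\}+o_p(1).
\]

The constant on the right is \(\Lambda\) if \(q\ge L\). If \(q<L\), both it and \(\Lambda\) are negative. This settles the case \(\Lambda<0\) and gives the upper bound when \(\Lambda>0\).

If \(\Lambda>0\), then \(0<b-H+G\le G\). Take \(0<\delta<b-H+G\) and
\[
\varepsilon^L=\exp\{-n(b-H+G-\delta)\}.
\]
By (3.11), \(\mathcal E_n\) holds w.h.p., and Lemma 3 supplies at least \(\varepsilon^L\exp\{nG+o_p(n)\}\) distinct subsets with \(|Z_w|\ge1/\varepsilon\). Their total probability under \(P_*\) is at least \(\exp\{-n(b-\delta)+o_p(n)\}\). So w.h.p. one of them is drawn, and \(M_{n,B}(q)\ge\varepsilon^{-q}/B\). Let \(\delta\to0\). □

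For the bootstrap we need a second description of \(\Gamma\). Let \(\operatorname{Ent}(\kappa)=-E\log\kappa(k|Y)\).

**Lemma 4:** Assume (2.1), and let \(f=1\) and \(\gamma>0\). Then \(\Gamma(\gamma)\) is finite and

\[
\Gamma(\gamma)=\sup_{\kappa\text{ admissible}}\{\operatorname{Ent}(\kappa)-\gamma(1+E\log k!)\}.
\]

**Proof:** Let \(F(t,z)\) be the supremum of \(\operatorname{Ent}(\kappa)-\gamma E\log k!\) over all kernels, with any finite \(K\), whose moments \((Ek,E\,kY)\) equal \((t,z)\). Mixing kernels shows that \(F\) is concave. Every bounded \(u\ge0\) is the conditional mean of some kernel. So (3.3) gives \(F>-\infty\) near \((1,0)\).

Maximizing over \(\kappa(\cdot\,|y)\) for each \(y\), and then letting \(K\to\infty\) by monotone convergence, we get

\[
\sup_{t,z}\{F(t,z)+\alpha t+\beta\cdot z\}=E\psi_\gamma(\alpha+\beta\cdot Y).
\]

In particular \(F\le\psi_\gamma(0)<\infty\), so \(F\) has a supergradient at \((1,0)\). The display gives \(F(1,0)\le E\psi_\gamma(\alpha+\beta\cdot Y)-\alpha\), with equality when \(-(\alpha,\beta)\) is that supergradient. Thus \(F(1,0)=\Gamma(\gamma)+\gamma\).

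It remains to exclude point masses. The uniform kernel on \(\{0,1,2\}\) has moments \((1,\mu)\). For small \(s>0\), some kernel has moments \((1,-s\mu)\). A suitable mixture of the two is admissible. Mixing a small amount of it into any kernel with moments \((1,0)\) makes that kernel admissible. By concavity, the objective falls by an arbitrarily small amount. □

**Proof of Theorem 5:** By Lemma 4, \(\Gamma\) is a finite supremum, in value, of affine functions with slopes at most \(-1\) and positive intercepts. It is therefore continuous, strictly decreasing, and positive near zero. Since \(\psi_1(z)=e^z\),

\[
\Gamma(1)=\inf_\beta\log Ee^{\beta\cdot Y}\le0 .
\]

This gives the unique zero \(\gamma_0\in(0,1]\). Jensen's inequality gives \(Ee^{\beta\cdot Y}\ge1\) when \(\beta\cdot\mu\ge0\). If \(\beta\cdot\mu<0\) and \(Ee^{\beta\cdot Y}<\infty\), then \(Ee^{t\beta\cdot Y}<1\) for small \(t>0\). These two facts prove (iii).

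For \(q\le L\), Lemmas 1 and 2 give \(R_n(q)\le n^CP_*(|S_w|\le3)\) w.h.p., and this bound tends to zero in probability. Hence \(M_n(q)\to_p\nu_q\) for these \(q\), and \(E_*Z_w\to_p0\).

Now let \(q>L\) and \(\gamma=L/q\). By Lemma 1 it is enough to show that

\[
n^{-1}\log R_n(q)\to_p\Gamma(\gamma)/\gamma.\tag{3.12}
\]

Since \(P_w=n!\,n^{-n}/\prod_iw_i!\), we have for every \((\alpha,\beta)\)

\[
W_n\le(n!\,n^{-n})^\gamma\exp\Big\{3|\beta|-\alpha n+\sum_i\psi_\gamma(\alpha+\beta\cdot Y_i)\Big\}.
\]

Stirling's formula, the law of large numbers and Lemma 2 give the upper bound in (3.12).

For the lower bound, fix an admissible \(\kappa\) and \(0<\delta<\operatorname{Ent}(\kappa)\). Put \(\varepsilon^L=\exp\{-n(\operatorname{Ent}(\kappa)-\delta)\}\) and

\[
\mathcal T_n=\Big\{w:\ Q(w)\le\varepsilon^L,\ \ \sum_{i\le n'}\log w_i!\le n(E\log k!+\delta)\Big\}.
\]

The law of large numbers for the pairs \((Y_i,w_i)\) gives \(Q(\mathcal T_n)\to_p1\), and \(\mathcal E_n\) holds by definition. Lemma 3 supplies, w.h.p., a bootstrap vector \(\bar w\) with \(|S_{\bar w}|\le1\), \(|Z_{\bar w}|\ge1/\varepsilon\) and

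\[
\log P_{\bar w}\ge-n(1+E\log k!+\delta)-3m\log K! .
\]

Therefore, w.h.p.,

\[
n^{-1}\log R_n(q)\ge\gamma^{-1}(\operatorname{Ent}(\kappa)-\delta)-(1+E\log k!)-2\delta .
\]

Letting \(\delta\to0\) and applying Lemma 4 proves (3.12). □
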